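# Optimal Controller and Actuator Design on Long Horizons for a Class of Parabolic Systems with Blow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint optimization of the input and the actuator is studied for semilinear parabolic systems on Hilbert spaces whose solutions may blow up. The horizon need not be short, and the cost needs no terminal term. Under a compactness condition and an a priori estimate, which is verified for a class of perturbed gradient systems, an optimal input and actuator exist for every feasible horizon outside a closed set of measure zero. This set can have positive dimension. It is empty if the cost is quadratic, the input is unconstrained, the nonlinearity is $C^1$, and the linearized systems are uniformly null controllable. For the heat equation with source $|w|^m$ in dimension $d\le3$ and the usual quadratic cost, the results apply when $1<m\le1+4/d$. For each larger $m$ (with $m\le3$ if $d=3$), an example is given with no optimal input on an interval of feasible horizons.

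## I. Introduction

The performance of a controlled distributed parameter system depends on the location and shape of its actuators, so it is natural to optimize these together with the input. For linear systems with quadratic cost, see for example [1], [2].

For semilinear systems, Edalatzadeh and Morris proved existence of an optimal input and actuator in [3]. In [4] they treated parabolic systems whose nonlinearity is defined only on a subspace of the state space. Their existence theorem requires a bounded set of inputs and a horizon so short that all these inputs produce uniformly bounded states. A revised version of [4] weakens the compactness hypothesis and keeps this restriction. The recent worst-case theory of Newton and Morris [5] assumes that every admissible input produces a state on the whole horizon, with uniform bounds. Casas and Wachsmuth [6] allow unconstrained inputs, for equations that are well posed for all of them. These results do not cover a horizon on which some inputs lead to blow-up and others prevent it.

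For a fixed actuator, problems of that kind go back to Lions [7], who used costs strong enough to bound the nonlinear term, such as the space-time $L^6$ norm for a cubic source. The work closest to the present paper is that of Amann and Quittner [8]; see also [9]. They obtained optimal controls for superlinear heat equations, under essentially optimal growth conditions, when the cost contains a norm of the final state. The quadratic cost used in [4] has neither feature. With that cost, a minimizing sequence can approach a trajectory that blows up exactly at the final time.

This paper determines when that obstruction can be excluded. The main hypothesis is that a trajectory is bounded once its cost and its running cost at the final time are bounded. It holds for a class of perturbed gradient systems, including some with blow-up. Under this hypothesis and the usual compactness and semicontinuity conditions, an optimal input and actuator exist for every feasible horizon outside a closed null set (Theorem 7). No controllability is needed, and the Hilbert space form of the existence theorem in [4] is a special case. For the gradient class with polynomial growth, the dimension of the exceptional set is estimated, and the estimate is attained (Example 9). For smooth unconstrained problems with quadratic cost and uniformly null controllable linearizations, there are no exceptional horizons (Theorem 10).

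For the heat equation with a source of growth $m$, the space-time $L^2$ bound given by the cost is scaling critical at $m=1+4/(d+2)$. In dimensions $d\le3$ the results here reach $m=1+4/d$, which includes the cubic source in the plane. This exponent cannot be increased (Theorems 12 and 14).

Several ideas are borrowed. The use of monotonicity in a parameter, here the horizon, follows Struwe [10]. Exceptional horizons are counted in the way Leray [11] and Scheffer [12] counted singular times of the Navier–Stokes equations. The energy estimate is in the spirit of [13], [14], and bounding a trajectory through its final state is the approach of [8]. Constancy of the Hamiltonian is a classical source of regularity for minimizers [15]. The counterexample uses the auxiliary functions of Friedman and McLeod [16].

Section II fixes notation, and Section III contains the estimates for the state equation. Existence and optimality conditions are proved in Section IV. Section V examines the exceptional horizons. Sections VI and VII treat the Kuramoto–Sivashinsky equation and nonlinear diffusion.

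## II. Notation and Definitions

The state space $\mathbb X$ and the input space $\mathbb U$ are real separable Hilbert spaces, with norms $\|\cdot\|$ and inner products $\langle\cdot,\cdot\rangle$. The $L^2$ norm in time of a function with values in either space is written $\|\cdot\|_2$. An arbitrarily large number $T>0$ is fixed, and all horizons lie in $(0,T]$. The letters $c,C$ denote positive constants that may change from line to line.

The operator $\mathcal A$ generates an analytic semigroup on $\mathbb X$, and $\mathbb V=(\mathbb X,D(\mathcal A))_{1/2,2}$. The reflexive space
$$\mathbb W(0,\tau)=H^1(0,\tau;\mathbb X)\cap L^2(0,\tau;D(\mathcal A))\subset C([0,\tau];\mathbb V)$$
carries the norm $\max_t\|x(t)\|_{\mathbb V}+\|\dot x\|_2+\|\mathcal Ax\|_2$.

By maximal regularity in Hilbert spaces [17, Theorem 4.1], the problem $\dot z=\mathcal Az+g$, $z(0)=z_0$, has a unique solution in $\mathbb W(0,\tau)$, and
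$$\|z\|_{\mathbb W(0,\tau)}\le c_T(\|z_0\|_{\mathbb V}+\|g\|_2),\qquad \tau\le T. \tag{1}$$
Contraction on short subintervals extends this to $\mathcal A+\mathcal P(t)$ with $\mathcal P\in C([0,\tau];\mathcal L(\mathbb V,\mathbb X))$. The constant then also depends on a bound for $\|\mathcal P(t)\|$.

## III. Nonlinear Parabolic Systems

The system is
$$\dot x=\mathcal Ax+\mathcal F(x)+\mathcal B(r)u,\qquad x(0)=x_0, \tag{2}$$
with a fixed $x_0\in\mathbb V$. The map $\mathcal F:\mathbb V\to\mathbb X$ is Lipschitz on bounded sets. The design $r$ belongs to a compact metric space $K_{ad}$, and $\mathcal B(r)\in\mathcal L(\mathbb U,\mathbb X)$. The map $r\mapsto\mathcal B(r)^*x$ is assumed continuous for each $x\in\mathbb X$, so that $\sup_r\|\mathcal B(r)\|<\infty$. It is convenient to consider also a general forcing term:
$$\dot x=\mathcal Ax+\mathcal F(x)+g. \tag{3}$$

**Definition 1.** A *strict solution* on $[0,\tau]$ is an element of $\mathbb W(0,\tau)$ that has the prescribed initial value and satisfies the equation almost everywhere.

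The following is the local existence theorem of [4].

**Lemma 2.** *For every $M$ there are $\delta,C>0$ such that, if $\|x(0)\|_{\mathbb V}+\|g\|_2\le M$, then (3) has a strict solution on $[0,\delta]$ with $\|x\|_{\mathbb W(0,\delta)}\le C$. Strict solutions are unique.*

*Proof.* Map $y$ to the solution of $\dot x=\mathcal Ax+\mathcal F(y)+g$ with the given initial value. By (1) and the inequality $\|h\|_2\le\delta^{1/2}\max\|h(t)\|$, this map is a contraction of the ball of radius $c_TM+1$ in $C([0,\delta];\mathbb V)$ when $\delta$ is small. Uniqueness follows from (1) and Gronwall's lemma. ∎

Passing to weak limits requires some compactness. The alternatives below are those of the revised version of [4], with finite rank relaxed to compactness as in [5].

**A1.** At least one of the following holds:

- (i) the embedding $D(\mathcal A)\subset\mathbb X$ is compact;
- (ii) $\mathcal F$ is weakly sequentially continuous;
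- (iii) each $\mathcal B(r)$ is compact, and $r\mapsto\mathcal B(r)$ is norm continuous.

**Lemma 3.** *Assume A1. Let $x_n$ be strict solutions of (2) on $[0,\tau]$ for $(u_n,r_n)$. If $x_n\rightharpoonup x$ in $\mathbb W(0,\tau)$, $u_n\rightharpoonup u$ in $L^2(0,\tau;\mathbb U)$ and $r_n\to r$, then $x$ is the strict solution for $(u,r)$.*

*Proof.* For $z\in L^2(0,\tau;\mathbb X)$, dominated convergence gives $\mathcal B(r_n)^*z\to\mathcal B(r)^*z$ in $L^2$. Thus $\mathcal B(r_n)u_n\rightharpoonup\mathcal B(r)u$, and it remains to show $\mathcal F(x_n)\rightharpoonup\mathcal F(x)$ in $L^2(0,\tau;\mathbb X)$.

In case (ii), this follows from $x_n(t)\rightharpoonup x(t)$ in $\mathbb V$ and dominated convergence. In the other cases it suffices to prove $x_n\to x$ in $L^2(0,\tau;\mathbb V)$, because the $x_n$ are bounded in $C([0,\tau];\mathbb V)$. In case (i), this is the Aubin–Lions lemma.

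In case (iii), let $\dot z_n=\mathcal Az_n+\mathcal B(r_n)u_n$, $z_n(0)=0$. For $b\in D(\mathcal A)$, convolution with $e^{\mathcal At}b$ is a Hilbert–Schmidt operator from $L^2(0,\tau)$ to $L^2(0,\tau;\mathbb V)$. The operator $\mathcal B(r)$ is a norm limit of finite rank operators with range in $D(\mathcal A)$. Together with (1), this shows that $z_n$ converges in $L^2(0,\tau;\mathbb V)$. Also by (1),
$$\|(x_n-x_j)(t)\|_{\mathbb V}^2\le2\|(z_n-z_j)(t)\|_{\mathbb V}^2+C\int_0^t\|x_n-x_j\|_{\mathbb V}^2\,ds .$$
By Gronwall's lemma, $x_n$ is a Cauchy sequence in $L^2(0,\tau;\mathbb V)$. ∎

The applications belong to the following class.

**Definition 4.** The system is *of energy type* if $-\mathcal A$ is self-adjoint and coercive, $\mathbb V$ is normed by $\|x\|_{\mathbb V}=\|(-\mathcal A)^{1/2}x\|$,
$$\|\mathcal F(x)\|\le\kappa(\|x\|)\,(1+\|x\|_{\mathbb V}^2) \tag{4}$$
for some nondecreasing function $\kappa$, and one of the following holds.

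(E1) $\langle\mathcal F(x),x\rangle\le\frac12\|x\|_{\mathbb V}^2+c(1+\|x\|^2)$.

(E2) $\mathcal F=\mathcal F_1+\mathcal F_2$, where $\mathcal F_1:\mathbb V\to\mathbb X$ is continuous and $\langle\mathcal F_1(x),h\rangle=\Phi'(x)h$ for some $\Phi\in C^1(\mathbb V;\mathbb R)$. Moreover, for some $\theta>2$ and some continuous $\Psi:\mathbb V\to[0,\infty)$,
$$\begin{aligned}\langle\mathcal F_1(x),x\rangle&\ge\theta\Phi(x)+\Psi(x)-c(1+\|x\|^2),\\ \|\mathcal F_2(x)\|^2&\le c\,(1+\|x\|_{\mathbb V}^2+\Psi(x)).\end{aligned}\tag{5}$$

Case (E1) is the familiar dissipative one. Case (E2) permits blow-up, but the next estimate shows that a trajectory of bounded cost cannot come close to blow-up and then return.

**Proposition 5.** *Let the system be of energy type. For every $M$ there is $C$ such that any strict solution of (3) on $[0,\tau]$, $\tau\le T$, with $x(0)=x_0$ and*
$$\|g\|_2+\|x\|_2+\|x(\tau)\|\le M$$
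*satisfies $\|x\|_{\mathbb W(0,\tau)}\le C$.*

*Proof.* Put $y=\frac12\|x\|^2$, so that $\dot y=-\|x\|_{\mathbb V}^2+\langle\mathcal F(x)+g,x\rangle$. The first step is to bound $\max y$ and $\int_0^\tau\|x\|_{\mathbb V}^2\,dt$. Under (E1) this follows from Gronwall's lemma, using only the bound on $g$.

Under (E2), define
$$E=\tfrac12\|x\|_{\mathbb V}^2-\Phi(x),\qquad N(t)=\int_0^t\big(\|x\|_{\mathbb V}^2+\Psi(x)\big)\,ds .$$
The chain rule, justified by density of smooth functions in $\mathbb W(0,\tau)$, gives
$$\dot E=-\|\dot x\|^2+\langle\mathcal F_2(x)+g,\dot x\rangle\le C(1+\dot N+\|g\|^2).$$
Hence $E\le C(1+N)$. By (5),
$$\dot y\ge-\theta E+(\tfrac\theta2-1)\|x\|_{\mathbb V}^2+\Psi(x)-c(1+2y)-(\|\mathcal F_2(x)\|+\|g\|)\|x\|.$$
With $\nu=\frac12\min\{1,\frac\theta2-1\}$, Young's inequality yields
$$\dot y\ge\nu\dot N-C(1+N+y+\|g\|^2). \tag{6}$$
Integration over $(0,t)$ gives $N(t)\le C(1+y(t))+C\int_0^tN\,ds$. By Gronwall's lemma,
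$$N(\tau)\le C\Big(1+y(\tau)+\int_0^\tau y\,dt\Big)\le C.$$
Integration of (6) over $(t,\tau)$ now gives $y(t)\le y(\tau)+C\le C$.

In both cases, (4) then implies
$$\frac{d}{dt}\|x\|_{\mathbb V}^2\le\tfrac12\|\mathcal F(x)+g\|^2\le C(1+\|x\|_{\mathbb V}^2)^2+\|g\|^2 .$$
Since $1+\|x\|_{\mathbb V}^2$ is bounded in $L^1(0,\tau)$, Gronwall's lemma bounds $\max\|x(t)\|_{\mathbb V}$. Thus $\mathcal F(x)$ is bounded, and (1) finishes the proof. ∎

## IV. Optimal Actuator Design

Let $U_{ad}\subset L^2(0,T;\mathbb U)$ be nonempty, closed and convex. A triple $(x,u,r)$ is *admissible for $\tau$* if $u\in U_{ad}$, $r\in K_{ad}$, and $x$ is a strict solution of (2) on $[0,\tau]$. The problem is
$$\text{minimize } J_\tau(x,u,r)\ \text{ over the triples admissible for }\tau. \tag{$P_\tau$}$$
The costs are subject to two assumptions.

**A2.** Each $J_\tau:\mathbb W(0,\tau)\times L^2(0,\tau;\mathbb U)\times K_{ad}\to[0,\infty)$ is sequentially lower semicontinuous for the convergence in Lemma 3. There is a continuous $\ell:\mathbb V\to[0,\infty)$ such that, with $J_0=0$,
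$$J_\tau(x,u,r)\ge J_s(x,u,r)+\int_s^\tau\ell(x(t))\,dt,\qquad0\le s<\tau. \tag{7}$$
Either $U_{ad}$ is bounded, or else $1_{(0,\tau)}U_{ad}\subset U_{ad}$ and $J_\tau\ge c\|u\|^2_{L^2(0,\tau;\mathbb U)}$ for all $\tau$.

**A3.** For every $M$ there is $C$ such that, for all $\tau$ and all triples admissible for $\tau$,
$$J_\tau(x,u,r)+\ell(x(\tau))\le M\quad\Longrightarrow\quad\|x\|_{\mathbb W(0,\tau)}\le C .$$

By Proposition 5, A3 holds for every system of energy type if A2 holds with $\ell(x)\ge c\|x\|^2$. The term $\ell(x(\tau))$ is not part of the cost, so A3 alone does not bound minimizing sequences.

Let $\tau^*\in(0,T]$ be the supremum of the horizons that have an admissible triple. The horizons in $(0,\tau^*)$ are called *feasible*. The infimum $v(\tau)$ in $(P_\tau)$ is finite and nondecreasing on this interval.

**Definition 6.** A feasible horizon $\tau$ is *regular* if there are $\eta,C>0$ with the following property. Whenever $\tau'$ is feasible and $|\tau'-\tau|<\eta$, every triple admissible for $\tau'$ with $J_{\tau'}\le v(\tau')+\eta$ satisfies $\|x\|_{\mathbb W(0,\tau')}\le C$. The other feasible horizons are *singular*, and they form the set $\Sigma$.

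**Theorem 7.** *Assume A1–A3.*

*(a) Problem $(P_\tau)$ has a solution for every $\tau\in(0,\tau^*)\setminus\Sigma$.*

*(b) The set $\Sigma$ is closed in $(0,\tau^*)$ and has Lebesgue measure zero.*

*(c) Suppose also that the system is of energy type, that $\ell(x)\ge c\|x\|^2$, and that for some $k>0$*
$$\langle\mathcal F(x),x\rangle\le\|x\|_{\mathbb V}^2+C(1+\|x\|^2)^{1+k}. \tag{8}$$
*If $k\le1$, then $\Sigma$ is empty. If $k>1$, then $\Sigma\cap(0,\sigma]$ has upper box dimension at most $1-1/k$ for each $\sigma<\tau^*$. In particular, $\Sigma$ has Hausdorff dimension at most $1-1/k$.*

*Proof.* (a) Take a minimizing sequence. Its states are bounded because $\tau$ is regular. By A2 its inputs are bounded, after truncation at $\tau$ if necessary. A subsequence therefore converges as in Lemma 3, with limit input in $U_{ad}$. The limit is admissible by that lemma and optimal by lower semicontinuity.

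(b) The regular horizons form an open set by definition. Fix $\sigma<\sigma_1<\tau^*$ and put $M=v(\sigma_1)+1$. By A2, the forcing terms $\mathcal B(r)u$ of all triples with $J_{\tau'}\le M$ are uniformly bounded in $L^2(0,\tau';\mathbb X)$.

Let $\Lambda>0$. There are $\delta,C>0$ such that any of these triples satisfies $\|x\|_{\mathbb W(0,\tau')}\le C$ as soon as $\ell(x(t))\le\Lambda$ at one time $t\in(0,\tau']$ with $\tau'-t\le2\delta$. Indeed, A3 applies on $[0,t]$, and Lemma 2 then applies on $[t,\tau']$.

Now let $\tau\in\Sigma\cap(0,\sigma]$. There are $\tau_n\to\tau$ and triples $(x_n,u_n,r_n)$ admissible for $\tau_n$ with
$$J_{\tau_n}(x_n,u_n,r_n)\le v(\tau_n)+\tfrac1n,\qquad\|x_n\|_{\mathbb W(0,\tau_n)}\to\infty .$$
For $0<s<\tau$ and large $n$, these triples are also admissible for $s$. Hence (7) gives
$$\int_s^{\tau_n}\ell(x_n)\,dt\le v(\tau_n)+\tfrac1n-v(s). \tag{9}$$
If $s\ge\tau-\delta$, the previous paragraph shows that $\ell(x_n)>\Lambda$ on $[s,\tau_n]$ for large $n$. Write $\bar v(t)$ for the right limit of $v$ at $t$. Letting $n\to\infty$ and then $s\downarrow\tau-\epsilon$ yields
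$$\bar v(\tau)-\bar v(\tau-\epsilon)\ge\Lambda\epsilon,\qquad0<\epsilon<\min\{\delta,\tau\}. \tag{10}$$

For $\epsilon<\delta$, choose a maximal family of points of $\Sigma\cap(\epsilon,\sigma]$ with mutual distances at least $\epsilon$. Let $n_\epsilon$ be their number. Summing (10) over them gives $n_\epsilon\Lambda\epsilon\le M$. The set $\Sigma\cap(0,\sigma]$ is covered by $n_\epsilon+1$ intervals of length $2\epsilon$, so its measure is at most $2M/\Lambda+2\epsilon$. Let $\epsilon\to0$ and then $\Lambda\to\infty$.

(c) For the same sequence, Proposition 5 gives $\|x_n(\tau_n)\|\to\infty$. By (8), the function
$$Z_n(t)=1+\|x_n(t)\|^2+\int_t^{\tau_n}\|\mathcal B(r_n)u_n\|^2\,ds$$
satisfies $\dot Z_n\le CZ_n^{1+k}$. Thus $Z_n(t)^{-k}\le Z_n(\tau_n)^{-k}+C(\tau_n-t)$, and
$$\liminf_{n\to\infty}\ell(x_n(t))\ge c(\tau-t)^{-1/k}-C,\qquad t<\tau.$$
The constants do not depend on $\tau\in\Sigma\cap(0,\sigma]$. Apply Fatou's lemma in (9). If $k\le1$, the lower bound is not integrable, which is a contradiction. If $k>1$, the right side of (10) can be replaced by $c\,\epsilon^{1-1/k}$ for small $\epsilon$. The same summation then gives $n_\epsilon\le C\epsilon^{-(1-1/k)}$. ∎

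In the setting of [4], $U_{ad}$ is bounded and $T$ is the short time given by Lemma 2. All states are then bounded, A3 holds with $\ell=0$, and every horizon is regular. A single lower semicontinuous cost $J$ on $[0,\tau]$ that is bounded below fits A2: take $J_s=0$ for $s<\tau$ and $J_s=J-\inf J$ for $s\ge\tau$. So Theorem 7 contains the existence theorem of [4] in Hilbert spaces.

Optimality conditions are derived under the following assumption, which implies A2.

**A4.** The map $\mathcal F:\mathbb V\to\mathbb X$ is continuously Fréchet differentiable, $U_{ad}=L^2(0,T;\mathbb U)$, and
$$J_\tau=\int_0^\tau\big(\ell(x)+\langle\mathcal Ru,u\rangle\big)\,dt,\qquad\ell(x)=\langle\mathcal Qx,x\rangle .$$
Here $\mathcal Q$ and $\mathcal R$ are bounded and self-adjoint, $\mathcal Q\ge0$, and $\mathcal R$ is coercive.

Let $x$ be a strict solution on $[0,\tau]$. For $g\in L^2(0,\tau;\mathbb X)$, let $z_g$ solve
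$$\dot z=(\mathcal A+\mathcal F'(x))z+g,\qquad z(0)=0 .$$
By Section II and the implicit function theorem, all nearby forcing terms also produce strict solutions on $[0,\tau]$. The solution is a $C^1$ function of the forcing term, with derivative $g\mapsto z_g$. The *adjoint state* $p\in L^2(0,\tau;\mathbb X)$ is defined by
$$\int_0^\tau\langle p,g\rangle\,dt=\int_0^\tau\langle\mathcal Qx,z_g\rangle\,dt\quad\text{for all }g. \tag{11}$$
It is the solution by transposition of $-\dot p=(\mathcal A+\mathcal F'(x))^*p+\mathcal Qx$, $p(\tau)=0$.

The input and design conditions below are those of [4]. The additional identity (13) is used in Section V.

**Theorem 8.** *Assume A4, and let $(x,u,r)$ solve $(P_\tau)$. Then, almost everywhere on $(0,\tau)$,*
$$u=-\mathcal R^{-1}\mathcal B(r)^*p, \tag{12}$$
$$\ell(x)+\langle\mathcal Ru,u\rangle+2\langle p,\dot x\rangle=\ell(x(\tau)). \tag{13}$$
*If $K_{ad}$ is a convex subset of a normed space and $\mathcal B$ is Gâteaux differentiable at $r$, then also*
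$$\int_0^\tau\langle p,(\mathcal B'_r(\tilde r-r))u\rangle\,dt\ge0\quad\text{for all }\tilde r\in K_{ad}.$$

*Proof.* Differentiating the cost with respect to $u$ and $r$ and using (11) gives (12) and the last inequality.

Take $\varphi\in L^\infty(0,\tau)$ with mean zero. For small $|\epsilon|$, the implicit function theorem gives a solution $y_\epsilon\in\mathbb W(0,\tau)$ of
$$\dot y=(1+\epsilon\varphi)(\mathcal Ay+\mathcal F(y)+\mathcal B(r)u),\qquad y(0)=x_0 .$$
Its derivative at $\epsilon=0$ is $z_{\varphi\dot x}$. The map $s\mapsto\int_0^s(1+\epsilon\varphi)$ is a bi-Lipschitz bijection of $[0,\tau]$. This change of time turns $(y_\epsilon,u,r)$ into an admissible triple with cost
$$\int_0^\tau(1+\epsilon\varphi)\big(\ell(y_\epsilon)+\langle\mathcal Ru,u\rangle\big)\,ds .$$
The derivative at $\epsilon=0$ vanishes. By (11), this says that $\int_0^\tau\varphi H\,ds=0$, where $H$ is the left side of (13). So $H$ is constant.

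If $g$ is supported in $(\tau-\epsilon,\tau)$, then $z_g$ vanishes before $\tau-\epsilon$ and $\max\|z_g(t)\|\le C\|g\|_2$. By (11), $\|p\|_{L^2(\tau-\epsilon,\tau;\mathbb X)}\le C\epsilon$. With (12), this shows that the averages of $\langle\mathcal Ru,u\rangle$ and $\langle p,\dot x\rangle$ over $(\tau-\epsilon,\tau)$ tend to zero. Hence $H=\ell(x(\tau))$. ∎

## V. Singular Horizons

Singular horizons can occur, and the dimension bound in Theorem 7(c) cannot be lowered.

**Example 9.** Let $k>1$, $m=2k+1$ and $\gamma=1-1/k$. Take $\mathbb X=\mathbb U=\mathbb R$, $T=1$, $U_{ad}=\{1\}$, and
$$\dot x=|x|^{m-1}x+ru,\qquad x(0)=1,\qquad0\le r\le1 .$$
With $\mathcal A=-1$, $\mathcal F_1(x)=|x|^{m-1}x$ and $\mathcal F_2(x)=x$, the system is of energy type and satisfies (8).

The blow-up time $s=\int_1^\infty(x^m+r)^{-1}dx<1$ is a smooth function of $r$ with negative derivative. It ranges over a compact interval $I$ and will serve as the design parameter. Denote the corresponding solution by $x_s$. The function
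$$S(s)=\int_0^sx_s^2\,dt=\int_1^\infty\frac{x^2}{x^m+r}\,dx$$
is Lipschitz on $I$. Since $\dot x_s\ge x_s^m$, also $x_s(t)^2\le(2k(s-t))^{-1/k}$. So for some $L$,
$$\Big|\int_0^\tau x_s^2\,dt-S(\tau)\Big|\le L(s-\tau)^\gamma,\qquad\tau<s,\quad\tau,s\in I .$$

Let $K_{ad}\subset I$ be the symmetric Cantor set whose $n$th generation consists of $2^n$ intervals of length $|I|\,(2^n(n+1)^2)^{-1/\gamma}$. It has measure zero and Hausdorff dimension $\gamma$, and its gaps $G$ satisfy $\sum|G|^\gamma<\infty$. Define
$$j(s)=(L+1)\sum_{G\subset(0,s)}|G|^\gamma,\qquad J_\tau=\int_0^\tau x^2\,dt+j(s).$$
The function $j$ is continuous on $K_{ad}$, so A1–A3 hold. For $\tau<s$ in $K_{ad}$, the gaps between $\tau$ and $s$ have total length $s-\tau$. Therefore $j(s)-j(\tau)\ge(L+1)(s-\tau)^\gamma$.

Let $\tau\in K_{ad}$ be a limit of larger points of $K_{ad}$; this excludes only countably many points. The admissible designs are those with $s>\tau$. Each has cost at least $S(\tau)+j(\tau)+(s-\tau)^\gamma$, and the cost tends to $S(\tau)+j(\tau)$ as $s\downarrow\tau$. Thus $(P_\tau)$ has no solution on a set of feasible horizons of dimension $\gamma$.

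This behavior is excluded by null controllability of the linearized systems.

**A5.** For all $\sigma\in(0,T]$ and $M$ there is $C$ with the following property. Let $r\in K_{ad}$, $z_0\in\mathbb V$, and $x\in C([0,\sigma];\mathbb V)$ with $\max\|x(t)\|_{\mathbb V}\le M$. Then there is an input $h$ with $\|h\|_2\le C\|z_0\|_{\mathbb V}$ for which the solution of
$$\dot z=(\mathcal A+\mathcal F'(x))z+\mathcal B(r)h,\qquad z(0)=z_0,$$
satisfies $z(\sigma)=0$.

**Theorem 10.** *Under A1–A5, the function $v$ is locally Lipschitz on $(0,\tau^*)$ and $\Sigma$ is empty. Hence $(P_\tau)$ has a solution for every feasible horizon.*

*Proof.* Fix $0<\tau<\tau_1<\tau^*$ and put $\sigma=\tau/4$. Let $\tau'\in(3\sigma,\tau_1)$ be regular, and let $(x,u,r)$ solve $(P_{\tau'})$. The constants below are independent of $\tau'$ and of this solution.

The cost is at most $v(\tau_1)$. So $\|u\|_2\le C$, and $\ell(x(t))\le v(\tau_1)/\sigma$ for some $t\in(2\sigma,3\sigma)$. By A3, $\|x\|_{\mathbb W(0,2\sigma)}\le C$.

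Let $g$ be supported in $(0,\sigma)$. Then $\|z_g(\sigma)\|_{\mathbb V}\le C\|g\|_2$. By A5 there is $h$ supported in $(\sigma,2\sigma)$, with $\|h\|_2\le C\|g\|_2$, such that $z=z_{g+\mathcal B(r)h}$ vanishes on $[2\sigma,\tau']$. Equations (11) and (12) give
$$\int_0^\sigma\langle p,g\rangle\,dt=\int_0^{2\sigma}\big(\langle\mathcal Qx,z\rangle+\langle\mathcal Ru,h\rangle\big)\,dt\le C\|g\|_2 .$$
Hence $\|p\|_{L^2(0,\sigma;\mathbb X)}\le C$. Integrating (13) over $(0,\sigma)$ yields
$$\sigma\,\ell(x(\tau'))\le v(\tau_1)+2\|p\|_{L^2(0,\sigma;\mathbb X)}\|\dot x\|_{L^2(0,\sigma;\mathbb X)}\le C .$$
A second use of A3 gives $\|x\|_{\mathbb W(0,\tau')}\le C$.

Continue $x$ past $\tau'$ with zero input. By Lemma 2, there is $\delta>0$ independent of $\tau'$ such that
$$v(t)\le v(\tau')+C(t-\tau'),\qquad\tau'\le t\le\min\{\tau'+\delta,\tau_1\}.$$
Regular horizons are dense by Theorem 7, and $v$ is nondecreasing. It follows that $v$ is Lipschitz near $\tau$. Then (10) fails for large $\Lambda$, so $\tau$ is regular. ∎

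## VI. Kuramoto–Sivashinsky Equation

Consider, on $0<\xi<1$ with $w=w_\xi=0$ at both ends,
$$w_t+w_{\xi\xi\xi\xi}+\lambda w_{\xi\xi}+ww_\xi=\mu|w|^{m-1}w+b(\xi;r)u(t).$$
Here $\lambda\in\mathbb R$, the initial state lies in $H_0^2(0,1)$, and $r\mapsto b(\cdot\,;r)\in L^2(0,1)$ is continuous on $K_{ad}$. The equation in [4] is the case $\mu=0$. Let $U_{ad}=L^2(0,T)$ and $J_\tau=\int_0^\tau(\|w\|^2+u^2)\,dt$.

**Corollary 11.** *If $\mu=0$, an optimal input and actuator exist for every $\tau<T$. If $\mu>0$ and $5\le m\le9$, they exist for every feasible horizon outside a closed null set.*

*Proof.* Take $\mathbb X=L^2(0,1)$ and $\mathcal A=-\partial_\xi^4$ on $H^4\cap H_0^2$, and put the remaining uncontrolled terms into $\mathcal F$. Then $\mathbb V=H_0^2$ and A1(i) holds. The inequalities
$$\|w\|_{L^\infty}\le C\|w\|^{3/4}\|w\|_{\mathbb V}^{1/4},\qquad\|w_\xi\|^2\le\|w\|\,\|w\|_{\mathbb V}$$
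give (4) in both cases.

If $\mu=0$, then $\langle\mathcal F(w),w\rangle=\lambda\|w_\xi\|^2$. So (E1) holds, solutions are global, and (8) holds with $k=1$.

If $\mu>0$, take $\mathcal F_1(w)=\mu|w|^{m-1}w$, $\Phi(w)=\frac{\mu}{m+1}\int_0^1|w|^{m+1}d\xi$, $\theta=3$ and $\Psi=(m-2)\Phi$. Since $m\ge5$,
$$\|ww_\xi\|^2=-\tfrac13\int_0^1w^3w_{\xi\xi}\,d\xi\le C(1+\|w\|_{\mathbb V}^2+\Psi(w)).$$
So (E2) holds. In both cases Proposition 5 and Theorem 7 apply. ∎

## VII. Nonlinear Diffusion

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain with smooth boundary. Consider
$$w_t=\Delta w+f(w)+\mathcal B(r)u,\qquad w|_{\partial\Omega}=0,\qquad w(0)=w_0\in H_0^1(\Omega),$$
with $\mathbb X=L^2(\Omega)$, $\mathbb V=H_0^1(\Omega)$, unconstrained inputs, and
$$J_\tau=\int_0^\tau\big(\|w\|^2+\alpha\|u\|^2\big)\,dt,\qquad\alpha>0 .$$
Two kinds of actuators are treated.

- *Lumped actuators*, as in [4]: $\mathbb U=\mathbb R$, $\mathcal B(r)u=r(\xi)u$, and $K_{ad}$ is compact in $L^2(\Omega)$.
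- *Distributed actuators*: $\mathbb U=L^2(\Omega)$ and $\mathcal B(r)u=1_ru$. Here $K_{ad}$ is a family of open subsets of $\Omega$, compact for the $L^1$ distance between indicator functions, each containing a ball of one fixed radius.

The function $f\in C^1(\mathbb R)$ satisfies, for some $m>1$ and $\theta>2$,
$$|f'(\zeta)|\le c(1+|\zeta|^{m-1}),\qquad\zeta f(\zeta)\ge\theta\int_0^\zeta f(s)\,ds-c(1+\zeta^2). \tag{14}$$
Examples are $\pm|\zeta|^{m-1}\zeta$ and $|\zeta|^m$. If $d=3$, it is assumed throughout that $m\le3$. Then $\mathbb V\subset L^{2m}(\Omega)$, so $\mathcal F(w)=f(w)$ is a $C^1$ map from $\mathbb V$ to $\mathbb X$ that is Lipschitz on bounded sets.

**Theorem 12.** *Let (14) hold with $m\le1+4/d$.*

*(a) For lumped actuators, an optimal input and actuator exist for every feasible horizon outside a closed null set. This set is empty if $m\le1+\frac4{d+2}$. Otherwise its Hausdorff dimension is at most $1+\frac d2-\frac2{m-1}$.*

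*(b) For distributed actuators, they exist for every feasible horizon.*

*Proof.* Assumptions A1(i), A2 and A4 hold for both kinds of actuators. Put $\beta=d(m-1)/2\le2$. The Gagliardo–Nirenberg inequality gives
$$\|\mathcal F(w)\|\le C\big(1+\|w\|^{m-\beta}\|w\|_{\mathbb V}^\beta\big),$$
and hence (4). By (14), (E2) holds with $\mathcal F_2=0$ and $\Psi=0$. So A3 holds. If $\beta<2$, Young's inequality gives (8) with $k=(m-1)/(2-\beta)$, that is, $1/k=2/(m-1)-d/2$. If $\beta=2$, the stated dimension bound equals one. Theorem 7 proves (a).

For (b), the following observability inequality is used [18]. Let $\omega\subset\Omega$ be open and nonempty, and let $a$ have norm at most $M$ in $L^\infty(0,\sigma;L^s(\Omega))$, where $s>d$. Then all solutions of $\phi_t+\Delta\phi+a\phi=0$ with Dirichlet conditions and $\phi(\sigma)\in L^2(\Omega)$ satisfy
$$\|\phi(0)\|\le C(\Omega,\omega,\sigma,s,M)\,\|\phi\|_{L^2(\omega\times(0,\sigma))}.$$
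If $x$ is bounded in $C([0,\sigma];\mathbb V)$, then $a=f'(x)$ satisfies the hypothesis with $s=4$. For $d=3$ this uses $4(m-1)\le6$. There is a finite list of balls such that every $r\in K_{ad}$ contains one of them, so the constant is uniform in $r$. The duality between observability and null controllability gives A5, and Theorem 10 applies. ∎

The rest of this section shows that the exponent $1+4/d$ is sharp in both parts. Let
$$m>1+4/d,\qquad f(\zeta)=|\zeta|^m,\qquad T=1,$$
$$\rho=|\xi|,\qquad\Omega=\{\rho<6\},\qquad\omega=\{4<\rho<5\}.$$
When $d=1$, radial means even. Choose $a$ with $1/(m-1)<a<d/4$, and put $q=1+1/a$, so that $q<m$. Fix a smooth radial function $\psi$ with $0\le\psi\le1$, $\psi=0$ for $\rho\le3/2$, and $\psi=1$ for $\rho\ge2$. The strict solution with forcing term $g$ is written $w^g$, and its maximal existence time is $t_g$.

**Lemma 13.** *There are $\tau_1\in(0,1)$, $C>0$ and a radial $w_0\in C_c^\infty(\Omega)$ with the following property. Let $\mathcal G$ be the set of radial forcing terms that vanish outside $\omega$ and satisfy $\|g\|_2^2\le2\tau_1$. For every $g\in\mathcal G$, $t_g<\tau_1$, and $w=w^g$ satisfies for $t<t_g$:*

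1. *$0\le w\le C\rho^{-2a}$ in $\Omega$;*
2. *$w\ge1$, $w_\rho\le0$ and $w_t\ge w^m/4$ for $\rho\le2$;*
3. *$|w_t|+|\nabla w_t|\le C$ for $3/2\le\rho\le2$;*
4. *$t_g-t\le\frac4{m-1}\,w(0,t)^{1-m}$.*

*Proof.* Take a radial $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ for $\rho\le5$. For $\delta\in(0,1]$, put
$$w_0=\Lambda\chi\,(\delta^2+\rho^2)^{-a},\qquad\epsilon=a\Lambda^{-1/a}.$$
Fix $\Lambda$ so large that $26^{-a}\Lambda\ge2$, $2\epsilon q\le m-q$ and $4d\epsilon\le1$. For $\rho\le5$,
$$w_0\ge2,\qquad\rho^{-1}\partial_\rho w_0=-2\epsilon w_0^q,\qquad\Delta w_0\ge-2d\epsilon w_0^q\ge-\tfrac12w_0^m .$$
Following [16], define
$$P_1=w_\rho/\rho+\epsilon w^q,\qquad P_2=w_t-\tfrac14w^m .$$
At $t=0$ and for $\rho\le2$, these satisfy $P_1\le-\epsilon$ and $P_2\ge1/4$. The number $\tau_1$ will be chosen independently of $\delta$, and $\delta$ will be chosen last.

The solution is radial by uniqueness. It is also continuous on $\overline\Omega\times[0,t_g)$, as the variation of constants formula shows. Indeed, the contribution of $f(w)\in C([0,t_g);L^2)$ is continuous because $d\le3$. The contribution of $g$ is a radial element of $C([0,1];H_0^1)$, hence continuous away from the origin, and it solves the homogeneous heat equation for $\rho<4$. By (1) and Lemma 2, the solution can be continued as long as it remains bounded.

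Put $M_0=2^a\Lambda+1$. Let $t_1>0$ be the supremum of the times $t<\min\{t_g,\tau_1\}$ for which $|w|\le2M_0$ on $\{\rho\ge1\}\times[0,t]$. The next estimates hold on $[0,t_1)$, with constants independent of $\delta$, $g$ and $\tau_1$.

In $1<\rho<4$ the forcing vanishes, $w$ is bounded, and the derivatives of $w_0$ are bounded uniformly in $\delta$. Also $f\in C^2$, since $m>2$. Local $L^s$ and Schauder estimates up to $t=0$ [19, Chapter IV] therefore bound $w$ and $\nabla w$ in the parabolic Hölder space $C^{5/2,5/4}$ on $3/2\le\rho\le2$. This gives item 3. It also shows that $P_1$ and $P_2$ change by at most $C\tau_1^{1/4}$ at $\rho=2$.

The function $\psi(w-w_0)$ has zero initial and boundary values and solves the heat equation with source $g+O(1)$. By (1), its $H^1$ norm is at most $C\tau_1^{1/2}$. Since it is radial, $|w-w_0|\le C\tau_1^{1/2}$ for $\rho\ge2$.

Fix $\tau_1$ so small that $|w-w_0|\le1$ for $\rho\ge2$ and $P_1\le0\le P_2$ at $\rho=2$. Then $w\ge1$ for $2\le\rho\le5$. Since $f\ge0$, the maximum principle gives $w\ge1$ for $\rho\le2$ and $w\ge0$ for $\rho\ge5$. In particular, $w$ is smooth for $\rho<4$.

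For $\rho\le2$, direct computation gives
$$\begin{aligned}\Big(\partial_t-\partial_\rho^2-\frac{d+1}\rho\partial_\rho\Big)P_1&\le(mw^{m-1}-2\epsilon qw^{q-1})P_1-\epsilon w^{2q-1}\big((m-q)w^{m-q}-2\epsilon q\big),\\ (\partial_t-\Delta-mw^{m-1})P_2&=\tfrac14m(m-1)w^{m-2}|\nabla w|^2\ge0 .\end{aligned}$$
The last term of the first line is nonpositive because $w\ge1$. Regard $P_1$ as a smooth radial function in dimension $d+2$. The maximum principle then gives $P_1\le0\le P_2$ for $\rho\le2$, which is item 2.

Integrating $P_1\le0$ in $\rho$ gives $w\le2^a\Lambda\rho^{-2a}$ for $\rho\le2$. For $\rho\ge2$ it is already known that $w\le\Lambda+1$. This proves item 1 and shows that $|w|\le M_0$ for $\rho\ge1$. By continuity, $t_1=\min\{t_g,\tau_1\}$.

Finally, integrating $P_2\ge0$ at the origin gives $t_1-t\le\frac4{m-1}w(0,t)^{1-m}$. Since $w_0(0)=\Lambda\delta^{-2a}$, a small $\delta$ makes the right side less than $\tau_1$ at $t=0$. Then $t_1=t_g<\tau_1$, and item 4 follows. ∎

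**Theorem 14.** *Let $d\le3$ and $m>1+4/d$, with $m\le3$ if $d=3$. Take $f$, $\Omega$, $\omega$ and $w_0$ as above, and let $b\in C_c^\infty(\omega)$ be radial and nonnegative with $\|b\|=1$. Consider either the lumped actuator $K_{ad}=\{b\}$ or the distributed actuator $K_{ad}=\{\omega\}$. There are a number $\alpha_0$ and an interval $I$ of feasible horizons, of positive length, such that $(P_\tau)$ has no solution for $\tau\in I$ and $\alpha\ge\alpha_0$.*

*Proof.* Items 1–4 refer to Lemma 13. Since $4a<d$, item 1 gives $\|w^g(t)\|^2\le M_1$ for all $g\in\mathcal G$ and $t<t_g$, with a fixed $M_1$. The uncontrolled solution is $w^0$, with existence time $t_0$. No constant below depends on $\alpha$ or $\tau$.

*Step 1: blow-up can be delayed.* Let $\hat g=-b\,1_{(0,\tau_1)}\in\mathcal G$ and $\hat w=w^{\hat g}$. By item 1 and comparison, $0\le\hat w\le w^0$. So $t_{\hat g}\ge t_0$ and $(\partial_t-\Delta)(w^0-\hat w)\ge b$. At $s=t_0/2$, the strong maximum principle and Hopf's lemma give
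$$w^0(s)-\hat w(s)\ge c\operatorname{dist}(\cdot,\partial\Omega).$$
Since $w^0$ is continuous in time with values in $C^1(\overline\Omega)$, there is $\eta>0$ with $\hat w(s)\le w^0(s-3\eta)$. By comparison, $0\le\hat w(t)\le w^0(t-3\eta)$ for $t\ge s$, as long as both exist. Hence $t_{\hat g}\ge t_0+3\eta$.

For either actuator, the horizons in $I=[t_0+\eta,t_0+2\eta]$ are therefore feasible. If $\alpha\ge M_1$, then
$$v(\tau)\le(M_1+\alpha)\tau_1\le2\alpha\tau_1,\qquad\tau\in I. \tag{15}$$

*Step 2: the delay needs an input of definite size.* The solution $w^0$ is unbounded, so items 1 and 2 show that $w^0(0,t)\to\infty$ as $t\uparrow t_0$. Choose $s<t_0$ with $\frac4{m-1}w^0(0,s)^{1-m}<\eta$.

As $g\to0$ in $\mathcal G$, eventually $t_g>s$, and $w^g(s)\to w^0(s)$ in $L^2$. On $\rho\le2$ the maximum of $w^g(s)$ is at the origin, so $\liminf w^g(0,s)\ge w^0(0,s)$. By item 4, $t_g<t_0+\eta$ for small $g$. Thus there is $c_1>0$ such that
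$$g\in\mathcal G,\quad t_g\ge t_0+\eta\quad\Longrightarrow\quad\|g\|_2\ge c_1. \tag{16}$$

*Step 3: a minimizer can be taken radial.* Suppose that $(w,u)$ is optimal for some $\tau\in I$ and $\alpha\ge M_1$. Set $u=0$ after $\tau$, and let $g=\mathcal Bu$. By (15), $\|g\|_2^2\le\|u\|_2^2\le2\tau_1$. For the lumped actuator, $g\in\mathcal G$.

For the distributed actuator, denote averages over spheres by a bar. Then $\bar g=\mathcal B\bar u\in\mathcal G$, and Jensen's inequality gives
$$\bar w_t-\Delta\bar w=\overline{f(w)}+\bar g\ge f(\bar w)+\bar g .$$
The function $\bar w$ is bounded on $\Omega\times[0,\tau]$, by the continuity argument in Lemma 13. Item 1 and comparison give $0\le w^{\bar g}\le\bar w$. So $w^{\bar g}$ exists on $[0,\tau]$, and $(w^{\bar g},\bar u)$ costs no more than $(w,u)$. In both cases it can therefore be assumed that $g\in\mathcal G$.

*Step 4: an optimal input is small.* Let $z=z_g$ and $L=\partial_t-\Delta-mw^{m-1}$, so that $Lz=g$. Equations (11) and (12) give
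$$\alpha\|u\|_2^2=-\int_0^\tau\!\!\int_\Omega wz\,d\xi\,dt. \tag{17}$$

Let $y$ solve $y_t-\Delta y=g$ with zero initial and boundary values. By (1) and radial symmetry, $|\psi y|\le C\|g\|_2$. By interior estimates for the heat equation, $|y|+|\nabla y|\le C\|g\|_2$ for $3/2\le\rho\le2$. With item 1, these bounds give
$$|L(z-\psi y)|=|2\nabla\psi\cdot\nabla y+y\Delta\psi+mw^{m-1}\psi y|\le C\|g\|_2 .$$

Put $Y=(1-\psi)w_t+\psi$. By item 2, $Y\ge1/4$. Since $Lw_t=0$ for $\rho\le2$, items 1 and 3 give $|LY|\le C$. Hence $L(e^{Kt}Y)\ge1$ for a fixed large $K$. The maximum principle now gives
$$|z-\psi y|\le C\|g\|_2\,Y .$$
The weight $Y$ can be very large near the origin, but its integral against $w$ is bounded:
$$\int_0^\tau\!\!\int_\Omega wY\,d\xi\,dt=\frac12\int_\Omega(1-\psi)\big(w(\tau)^2-w_0^2\big)\,d\xi+\int_0^\tau\!\!\int_\Omega\psi w\,d\xi\,dt\le C .$$
Since $w\ge0$, it follows from (17) that $\alpha\|u\|_2^2\le C\|g\|_2\le C\|u\|_2$. Together with (16), this gives
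$$c_1\le\|g\|_2\le\|u\|_2\le C/\alpha,$$
which is false for large $\alpha$. ∎

## VIII. Conclusion

For semilinear parabolic systems satisfying A1–A3, an optimal input and actuator exist at all feasible horizons outside a closed null set, even when other inputs lead to blow-up. The exceptional set cannot be removed in general. It disappears for smooth unconstrained quadratic problems with uniformly null controllable linearizations. For nonlinear diffusion with quadratic cost in dimensions $d\le3$, the sharp growth exponent for both statements is $1+4/d$.

It remains open whether singular horizons actually occur for the diffusion equation with lumped actuators when $1+4/(d+2)<m\le1+4/d$. Unbounded input operators and worst-case initial conditions on long horizons have not been treated here.
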